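\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,tikz}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theo}{Theorem}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}

\title{At Which Tolerance Districting Becomes NP-hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jost, Escobedo and Kirchheim classified 32 variants of edge-based districting as polynomial or NP-hard, with the number of districts and the balance bounds given in the input. This paper classifies the same variants for every fixed number $p\ge2$ of districts and every fixed pair of rational bounds $\lambda\le 1/p\le\mu$ on a district's share of the total weight. For example, finding contiguous, balanced districts with unit weights and free centers is known to be easy if $\lambda\le1/(2p-1)$ and $\mu\ge2/(p+1)$. We prove it NP-hard in every other case, even on planar graphs of maximum degree three. With arbitrary weights the boundary is different, and for three districts, loosening the upper bound can turn a polynomial problem into an NP-hard one. We also classify all variants for every fixed tolerance when $p$ is part of the input.
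\end{abstract}

\section{Introduction}

\textit{Edge-based districting} divides the streets of a network among $p$ service territories, each with a center. Planners usually ask for three properties: \textit{balance} -- the territories carry similar workloads; \textit{contiguity} -- each territory is connected; and \textit{compactness} -- streets lie close to their centers.

Jost, Escobedo \& Kirchheim~\cite{JEK} determined which of 32 combinations of such requirements are NP-hard. Their reductions let the number of districts grow with the instance, and they either demand perfect balance or make the bounds so wide that they play no role. Their classification therefore does not cover a planner who needs four districts and accepts a deviation of $20\%$. They also showed that with unit weights and free centers, two contiguous districts can always be found that each hold at least a third of the edges. This leaves open what happens between one third and one half.

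We determine the complexity of all 32 variants for every number of districts and every tolerance. Theorem~\ref{main} treats fixed $p$. Theorem~\ref{unbounded} treats $p$ as part of the input, and its zero-tolerance case gives the table of~\cite{JEK}. Three findings stand out.
\begin{itemize}
\item With given centers, balance and contiguity together are NP-hard for every $p\ge2$ and every non-vacuous tolerance, on planar graphs of maximum degree three.
\item With free centers, unit weights and no objective, hardness begins exactly where feasibility stops being guaranteed. For two districts, demanding any fixed share above one third, up to one half, is NP-hard.
\item With free centers, arbitrary weights and no objective, there are separate answers for $p=2$, $p=3$ and $p\ge4$. The answer for $p=3$ is not monotone in the upper bound.
\end{itemize}

Section~\ref{sec:rel} discusses earlier work and Section~\ref{sec:pre} defines the model. Section~\ref{sec:class} states the classification and gives first the algorithms and then the hardness proofs. Section~\ref{sec:red} derives the remaining entries by reductions between variants. Section~\ref{sec:tol} expresses the results through the usual tolerance parameters and lets $p$ vary. Section~\ref{sec:con} concludes.

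\section{Related Work}\label{sec:rel}

\subsection{Guarantees for Connected Edge Partitions}

Improving on Wu et al.~\cite{WWKC}, Chu et al.~\cite{CWWC} proved that the edges of an unweighted tree can be divided into $p$ subtrees whose sizes differ by a factor of at most two. A linear-time version allows weights of up to half the average district weight~\cite{CWC}. The polynomial side of our unweighted threshold is a direct consequence of their theorem. The extremal examples are also known: stars with $p+1$ arms for the upper bound (see~\cite{JEK}), and with $2p-1$ arms for the lower bound (see Bei \& Suksompong~\cite{BS}). Our reductions place a hard instance near the middle of these stars. For arbitrary weights, Bornd\"orfer et al.~\cite{BCINSZ} give 2-approximations for the min--max and for the max--min objective.

\subsection{Hardness of Connected Partitions}

Dyer \& Frieze~\cite{DF} showed that dividing the \emph{vertices} of a graph into connected parts of equal size is NP-hard for a fixed number of parts, and separately on planar graphs. Wallisch et al.~\cite{WBHK} recently proved their conjecture that the two restrictions can be combined. That theorem concerns perfect balance. Corollary~\ref{node} extends it to a range of constant tolerances and to maximum degree four. For two parts, Chleb\'ikov\'a~\cite{Chl} gave a $4/3$-approximation of the max--min objective.

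Our central gadget asks for a short path whose removal leaves the other edges connected. The closely related shortest non-disconnecting path problem is NP-hard on general graphs by Mao~\cite{Mao}; see also Kobayashi et al.~\cite{KNO}. Encoding binary choices as a path through a chain of cycles is a standard device. The work here lies in making the gadget planar and subcubic, and in making it decisive under loose balance bounds.

\section{Preliminaries}\label{sec:pre}

\subsection{Parameters and Plans}

We use the model of~\cite{JEK}. The graph $G=(V,E)$ is connected and has positive integer edge weights $b_e$, which also serve as lengths. We write $b(F)$ for the weight of $F\subseteq E$ and put $M=b(E)$. Edges are \emph{adjacent} if they share a vertex. Connectivity and components of edge sets refer to this adjacency. Deleting one edge from a connected set thus leaves at most two components. A graph is \emph{subcubic} if its maximum degree is at most three.

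A \emph{plan} allocates the edges to districts $E_1,\dots,E_p$, where $p\le|E|$, with centers $c_1,\dots,c_p\in V$. Centers may coincide, and a district may be empty unless the lower bound forbids it. The distance from a vertex $v$ to an edge $e=xy$ is $d(v,e)=\min\{d(v,x),d(v,y)\}$. The additional term $\alpha b_e$ allowed in~\cite{JEK} changes the cost of every plan by $\alpha M$, so we omit it.

\subsection{Design Requirements}

The variant $\theta_X$ imposes the requirements listed in $X$.
\begin{itemize}
\item[(B)] Every district has weight between $\Phi_l=\lambda M$ and $\Phi_u=\mu M$.
\item[(C)] Every nonempty district is connected and has an edge incident with its center.
\item[(I)] Every edge goes wholly to one district. Without (I), allocations may be fractional.
\item[(N)] The centers are chosen freely. Without (N), they are given.
\item[(O)] The cost $\sum_i\sum_{e\in E_i}d(c_i,e)$ is minimized, with fractions of edges counted proportionally. Without (O), any feasible plan suffices.
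\item[(W)] Weights are arbitrary. Without (W), all weights equal one.
\end{itemize}
The 32 variants combine a subset of $\{B,N,W\}$ with one of $\{O\}$, $\{I,O\}$, $\{C,I\}$ and $\{C,I,O\}$. Solving a variant includes recognizing infeasible instances. Unless stated otherwise, $p\ge2$ and the rationals $0\le\lambda\le1/p\le\mu\le1$ are constants.

\section{Complexity Classification for a Fixed Number of Districts}\label{sec:class}

Two regions of parameters appear in the classification. The first is
\begin{equation}\label{R1}
\lambda\le\frac1{2p-1}\quad\text{and}\quad\mu\ge\frac2{p+1}.
\end{equation}
The second, which is contained in the first, is
\begin{equation}\label{R2}
\begin{cases}
\lambda\le1/3\ \text{ and }\ \mu\ge2/3&\text{if }p=2,\\
1/2\le\mu\le1-3\lambda&\text{if }p=3,\\
\lambda=0\ \text{ and }\ \mu\ge1/\lceil p/2\rceil&\text{if }p\ge4.
\end{cases}
\end{equation}

\begin{theo}\label{main}
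Fix $p\ge2$ and rationals $0\le\lambda\le1/p\le\mu\le1$. If $(\lambda,\mu)=(0,1)$, all 32 variants are solvable in polynomial time. Otherwise their complexity is given by Table~\ref{tab}.
\end{theo}

\begin{table}[ht]
\centering
\caption{P means polynomial time. H means strongly NP-hard on planar graphs, and H$_3$ means strongly NP-hard on planar subcubic graphs. H$_{\rm w}$ means NP-hard on planar graphs, but solvable in pseudo-polynomial time on all graphs.}\label{tab}
\medskip
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|cccc}
\toprule
&O&IO&CI&CIO\\
\midrule
--, W, N, NW&P&P&P&P\\
B&P&P&H$_3$&H$_3$\\
BW&P&H$_{\rm w}$&H$_3$&H$_3$\\
BN&P&P&P if \eqref{R1} holds, otherwise H$_3$&H\\
BNW&P&H$_{\rm w}$&P if \eqref{R2} holds, otherwise H$_3$&H\\
\bottomrule
\end{tabular}
\end{table}

For instance, take $\theta_{B,C,I,N,W}$ with three districts that must each hold at least $10\%$ of the weight. The problem is polynomial if the upper bound lies between $50\%$ and $70\%$, and NP-hard for every other upper bound of at least one third.

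Section~\ref{sec:P} gives the algorithms and Section~\ref{sec:H} the reductions. The proof of Theorem~\ref{main} is assembled in Section~\ref{sec:red}.

\subsection{Subproblems Solvable in Polynomial Time}\label{sec:P}

With free centers and no objective, only the partition of $E$ matters. We use the unfolding described in~\cite{JEK}: choose a spanning tree, and move one end of every other edge to a new leaf. The result is a tree with edge set $E$, and every set that is connected in this tree is connected in $G$.

\begin{theo}[consequence of \cite{CWWC}]\label{P1}
If \eqref{R1} holds, every instance of $\theta_{B,C,I,N}$ is feasible, and a plan can be found in polynomial time, even if $p$ is part of the input.
\end{theo}

\begin{proof}
The theorem of Chu et al.~\cite{CWWC} states that a tree with at least $p$ edges can be partitioned in polynomial time into $p$ edge-disjoint subtrees, the largest having at most twice as many edges as the smallest. Apply it to the unfolded tree, and let $x$ and $y$ be the smallest and largest size. Then $M\le x+2(p-1)x$ and $M\ge y+(p-1)y/2$. Hence $x\ge M/(2p-1)$ and $y\le2M/(p+1)$.
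\end{proof}

With weights, feasibility is no longer automatic. We need two lemmas. The first follows the usual greedy method for cutting trees.

\begin{lem}\label{greedy}
Let $h\ge1$ be an integer. If every edge weighs at most $\Phi$ and $M\le h\Phi$, then $E$ can be partitioned in polynomial time into at most $2h-1$ connected sets of weight at most $\Phi$.
\end{lem}

\begin{proof}
Root the unfolded tree and use induction on $h$. If $M\le\Phi$, one set suffices. Otherwise let $v$ be a deepest vertex whose subtree weighs more than $\Phi$. A \emph{limb} consists of an edge from $v$ to a child together with the subtree of that child.

If some limb weighs more than $\Phi$, remove it as two sets, namely its top edge and the subtree below. If not, collect limbs until their total first exceeds $\Phi$, and remove them as two sets, namely the last limb and the union of the earlier ones. In both cases the two sets are connected and weigh at most $\Phi$ each. What remains is a tree of weight less than $(h-1)\Phi$.
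\end{proof}

Given $T>0$, call an edge set \emph{light} if it weighs less than $T$. A connected set $F$ is \emph{divisible} if it can be partitioned into two connected sets, neither of them light. An edge $e\in F$ is a \emph{separator} of $F$ if all components of $F\setminus\{e\}$ are light. The next lemma is a version of a result of Casel et al.~\cite{CFINZ} (see \cite[Lemma~11]{BCINSZ}), and its proof uses local moves in the manner of~\cite{Chl}. We include it because we need it without a bound on single weights.

\begin{lem}\label{divide}
A connected set $F$ with $b(F)\ge3T$ is divisible if and only if it has no separator. A division or a separator can be found in polynomial time.
\end{lem}

\begin{proof}
If $e$ is a separator, every connected subset avoiding $e$ is light, so $F$ is not divisible. Suppose that testing all edges reveals no separator. We maintain a partition $F=X\cup Y$ into connected sets with $b(Y)\ge T$, starting from $X=\emptyset$. While $X$ is light, choose $e\in Y$ adjacent to $X$, or any $e$ if $X$ is empty.

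If $Y\setminus\{e\}$ has a component $Y'$ that is not light, replace $(X,Y)$ by $(F\setminus Y',Y')$. Otherwise some component $Q$ of $Y\setminus\{e\}$ is adjacent to $X$, as $e$ would else be a separator. Move $Q$ to $X$. Then $b(X)<2T$ and thus $b(Y)>T$. Both moves keep the two sets connected and enlarge $X$, so a division is reached within $|F|$ steps.
\end{proof}

\begin{theo}\label{P2}
If \eqref{R2} holds, $\theta_{B,C,I,N,W}$ is solvable in polynomial time.
\end{theo}

\begin{proof}
\textit{Case 1: $\lambda=0$ and $\mu\ge1/\lceil p/2\rceil$.} By Lemma~\ref{greedy} with $h=\lceil p/2\rceil$, a plan exists if and only if no edge weighs more than $\mu M$.

\textit{Case 2: $p=2$ and $(\lambda,\mu)\ne(0,1)$.} Put $T=\max\{\lambda,1-\mu\}M$, so that $0<T\le M/3$. The feasible plans are the divisions of $E$, and Lemma~\ref{divide} applies.

\textit{Case 3: $p=3$ and $\lambda>0$.} Rescale to $M=1$ and put $T=\lambda$. By \eqref{R2}, we have $3\lambda\le1-\mu\le\mu$. Let $\Gamma(e)$ be the union of $\{e\}$ and the light components of $E\setminus\{e\}$. We claim that a plan exists if and only if
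\begin{itemize}
\item[(i)] $b(\Gamma(e))\le\mu$ for every edge $e$, and
\item[(ii)] for any two edges $e$ and $f$, some component of $E\setminus\{e,f\}$ is not light.
\end{itemize}
A district that meets a light component of $E\setminus\{e\}$ must contain $e$, so (i) is necessary. One of the three districts avoids both $e$ and $f$, so (ii) is necessary. We now assume both and construct a plan.

Call a partition $(X,Y)$ of $E$ into two connected sets \emph{good} if $b(X)<\mu+\lambda$ and $b(Y)\le\mu$. In that case $b(X)\ge3\lambda$ and $b(Y)>2\lambda$. If $X$ is divisible, both of its parts weigh less than $\mu$ and form a plan together with $Y$. Otherwise $X$ has a separator. Its deletion leaves at most two light components, so it weighs more than $\lambda$. Thus \emph{a good partition yields either a plan or a separator of $X$ that weighs more than $\lambda$.}

By (i) and Lemma~\ref{greedy} with $h=2$, we can partition $E$ into two or three connected sets of weight at most $\mu$. Two such sets form a good partition. Three form a plan unless one is light, and then merging it into an adjacent set gives a good partition. So we may assume that $(X,Y)$ is good and that $e$ is a separator of $X$ with $b_e>\lambda$.

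Let $Y'$ be the component of $E\setminus\{e\}$ that contains $Y$. Any other component lies in $X\setminus\{e\}$ and is light. Hence $E\setminus Y'=\Gamma(e)$, which is connected and has weight in $[\lambda,\mu]$. It follows that $b(Y')\ge3\lambda$. A separator $f$ of $Y'$ would violate (ii), so $Y'$ is divisible. If $b(Y')\le\mu+\lambda$, its two parts and $\Gamma(e)$ form a plan.

Suppose that $b(Y')>\mu+\lambda$. Since $b(Y)\le\mu$, the set $X\setminus\{e\}$ must have two components $Q_1,Q_2$, both adjacent to $Y$. So $Y'=E\setminus\{e\}$, and
\begin{equation}\label{slack}
b_e+\lambda<1-\mu\le\mu .
\end{equation}
Therefore $(Y\cup Q_1,\{e\}\cup Q_2)$ is good, and we may assume that $Y\cup Q_1$ has a separator $f$ with $b_f>\lambda$. Now $E\setminus\{e,f\}$ is a union of at most three light connected sets. By (ii) it has a component $J$ that is not light. This component contains at least two of those sets, and $b(J)<3\lambda\le\mu$. The rest $Q=E\setminus(J\cup\{e,f\})$ is empty or a single light connected set.

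If $Q$ is adjacent to $e$, the sets $J$, $\{e\}\cup Q$ and $\{f\}$ form a plan, by \eqref{slack} and (i). Otherwise $\{f\}\cup Q$ is a connected subset of $\Gamma(f)$, and the sets $J$, $\{e\}$ and $\{f\}\cup Q$ form a plan by (i).
\end{proof}

\subsection{NP-hard Subproblems}\label{sec:H}

Let $Z$ be a connected graph with $n$ edges and three distinguished leaves $r,s,t$, whose incident edges are $e_r,e_s,e_t$. A \emph{split} of $Z$ is a partition $E(Z)=R\cup S$ into connected sets with $e_r\in R$ and $e_s,e_t\in S$. For an integer $0<k<n$, call $(Z,k)$ a \emph{yes-instance} if some split has $|S|=k$, and a \emph{no-instance} if no split has $|S|\le k$.

\begin{lem}\label{core}
It is NP-hard to distinguish yes-instances from no-instances, even if $Z$ is subcubic and has a plane drawing with $r$ and $s$ on a common face.
\end{lem}

\begin{proof}
\textit{The starting problem.} Deciding whether a planar graph $H$ has a vertex cover of size $\kappa\le|V(H)|$ is NP-complete~\cite{GJ}. We first arrange that $H$ has a plane drawing with all vertices on a horizontal line and each edge wholly above or wholly below it.

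Compute a straight-line drawing~\cite{FPP}, sheared so that the vertices have distinct $x$-coordinates. Let the \emph{spine} be the polygonal line through the vertices from left to right. Each edge either is a segment of the spine or crosses it fewer than $|V(H)|$ times. At each crossing, let the edge follow the spine for a short stretch, and place a new vertex at both ends of that stretch. Subdividing an edge twice raises the minimum size of a vertex cover by exactly one~\cite{Pol}, so we raise $\kappa$ by one per crossing. Finally, lift the edges lying on the spine slightly and straighten the spine. Number the vertices $1,\dots,q$ from left to right.

\textit{The chain.} A \emph{diamond} consists of two internally disjoint paths with the same ends, its upper and lower \emph{branch}. Draw disjoint diamonds $D_1,D_1',\dots,D_q,D_q'$ from left to right. Join consecutive diamonds by single edges, and likewise join $s$ to the first and $t$ to the last. Every branch has $L=|E(H)|+3$ edges, except that the lower branch of each $D_v$ has $L+1$. Put
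\[k=2q+1+2qL+\kappa .\]
An $s$--$t$ path $P$ in this chain uses one branch of each diamond. Let $U(P)$ be the set of those $v$ for which it uses the lower branch of $D_v$. Then $P$ has $k-\kappa+|U(P)|$ edges.

\textit{The curves.} Draw the following auxiliary curves, which are not edges of $Z$ (Figure~\ref{fig}).
\begin{itemize}
\item For each upper edge $uv$ of $H$, a curve above the chain joins the upper branches of $D_u$ and $D_v$.
\item For each lower edge $uv$ of $H$, a curve below the chain joins the lower branches of $D'_u$ and $D'_v$.
\item For each vertex $v$, a curve above the chain joins the upper branches of $D_v$ and $D'_v$.
\end{itemize}
Each curve ends at the midpoints of two edges, called its \emph{ports}. All ports are distinct, and none is the first or last edge of its branch. The choice of $L$ leaves enough room for this. The curves of the first two kinds follow the drawing of $H$, and those of the third kind use the rightmost port of $D_v$. Hence all curves can be drawn pairwise disjoint.

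\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.9]
\foreach \x/\lab in {1/{D_u},4/{D'_u},7/{D_v},10/{D'_v}}{
\draw (\x-1,0)--(\x,0)--(\x+0.3,0.45)--(\x+1.7,0.45)--(\x+2,0)--(\x+1.7,-0.45)--(\x+0.3,-0.45)--(\x,0);
\node at (\x+1,0) {$\lab$};}
\draw (12,0)--(13,0);
\node[left] at (0,0) {$s$};
\node[right] at (13,0) {$t$};
\draw[dashed] (2.4,0.45) to[bend left=40] (5,0.45);
\draw[dashed] (8.4,0.45) to[bend left=40] (11,0.45);
\draw[dashed] (1.7,0.45) to[bend left=45] (7.7,0.45);
\end{tikzpicture}
\caption{The chain and the curves (dashed) for a single upper edge $uv$.}\label{fig}
\end{figure}

\textit{The graph $Z$.} Extend the drawing by auxiliary horizontal rays to the left of $s$ and to the right of $t$. The curves cut the areas above and below the chain into \emph{regions}. On each side, the regions form a tree in which two regions are adjacent if they border a common curve. Every interior vertex of a branch faces exactly one region. The two ends of a port face the two regions that border its curve.

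Place a vertex in every region and join it to all interior branch vertices facing that region. Join the vertices of the two unbounded regions to a new vertex on the left ray. Attach the leaf $r$ to this new vertex, drawn on the ray towards $s$. Replace each region vertex of degree above three by a subcubic tree, preserving planarity. Finally, subdivide every edge outside the chain into a \emph{long path} of $k+1$ edges. Each region now contains a tree that connects the vertices facing it. The resulting graph $Z$ is planar and subcubic, has polynomial size, and has $r$ and $s$ on a common face.

\textit{A cover gives a split.} Let $U$ be a vertex cover of size exactly $\kappa$. For $v\in U$, let $P$ use the lower branch of $D_v$ and the upper branch of $D'_v$. For $v\notin U$, make the opposite choices. Then $P$ has $k$ edges, and every curve has a port outside $P$. That port joins the trees of the two regions bordering the curve. So all region trees are connected to $e_r$ outside $P$. Every unused branch touches a region tree. Thus $S=E(P)$ and its complement form a split.

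\textit{A split gives a cover.} Let $(R,S)$ be a split with $|S|\le k$, and let $P$ be an $s$--$t$ path in $S$. It cannot traverse a long path. So it lies in the chain, and $|U(P)|\le\kappa$.

Suppose that both ports of some curve $\gamma$ lie on $P$. Then $P$ uses both branches that carry them. Let $F$ consist of the trees of all regions enclosed between $\gamma$ and the chain, together with the unused branches that lie on the side of $\gamma$ between those two branches. Every edge outside $F$ that is adjacent to $F$ lies on $P$. Indeed, the trees in $F$ meet only branches that lie in $F$ or on $P$. The interior vertices of the branches in $F$ meet only trees in $F$. At each end of an unused branch, both other edges lie on $P$.

The set $F$ contains a long path and hence an edge of $R$, but it does not contain $e_r$. Since $R$ avoids $P$, this contradicts the connectivity of $R$.

So no curve has both ports on $P$. For $v\notin U(P)$, the path uses the upper branch of $D_v$, and therefore the lower branch of $D'_v$. An edge of $H$ with no end in $U(P)$ would thus have both ports of its curve on $P$. Hence $U(P)$ is a vertex cover.
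\end{proof}

From now on $(Z,k)$ is a yes- or no-instance as in Lemma~\ref{core}, and the edges of $Z$ have weight one.

\begin{lem}\label{transfer}
Let $G$ arise from $Z$ by attaching disjoint, possibly trivial, trees at $r$, $s$ and $t$. Suppose that $E(G)$ is partitioned into connected districts, none of which is a nonempty subset of $E(Z)$. If some district contains $e_s$ and $e_t$ and has at most $k$ edges in $Z$, then $(Z,k)$ is a yes-instance.
\end{lem}

\begin{proof}
Every district meets $E(Z)$ in a connected or empty set. Any other district that meets $E(Z)$ also leaves it, and so contains $e_r$. Since $k<n$, there is exactly one such district. The two districts thus induce a split with $|S|\le k$, so $(Z,k)$ is not a no-instance.
\end{proof}

The reductions push a district against one of the two bounds. Note that
\begin{equation}\label{ineq}
\mu+(p-1)\lambda\le\lambda+(p-1)\mu .
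\end{equation}
Hence, if $(\lambda,\mu)\ne(0,1)$, at least one of the following holds.
\begin{itemize}
\item[(lo)] $\lambda>0$ and $\lambda+(p-1)\mu\ge1$. In this case put $\sigma=(1-\lambda)/(p-1)$.
\item[(up)] $\mu<1$ and $\mu+(p-1)\lambda\le1$. In this case put $\sigma=(1-\mu)/(p-1)$.
\end{itemize}
In either case $\sigma>0$ and $\lambda\le\sigma\le\mu$. So one district can sit exactly at a bound while all others have the admissible share $\sigma$.

An \emph{arm} is a pendant path. In the next three proofs, the total weight $M=O(n)$ is chosen so that all stated sizes are integers, and so that $\varepsilon M>n+2p$ for each of the finitely many positive constants $\varepsilon$ that occur. These constants depend only on $p,\lambda,\mu$. All graphs in these proofs are planar and subcubic.

\begin{theo}\label{H1}
If $(\lambda,\mu)\ne(0,1)$, then $\theta_{B,C,I}$ is NP-hard on planar subcubic graphs.
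\end{theo}

\begin{proof}
\textit{Case (lo).} Attach at $r$ an arm of $\lambda M-(n-k)$ edges, with $c_1$ at its far end. Put $c_2=s$. Attach at $t$ an arm made of one segment of $\sigma M-k$ edges followed by $p-2$ segments of $\sigma M$ edges. The far ends of the latter segments are $c_3,\dots,c_p$. A split with $|S|=k$ gives a plan: add $R$ to the arm at $r$, add $S$ to the first segment at $t$, and let the other segments be districts.

Conversely, in a feasible plan all districts have at least $\lambda M>n$ edges. District~1 is larger than its arm, so it contains $e_r$. District~2 contains $e_s$ and must leave $Z$, so it contains $e_t$. District~1 is then confined to its arm and $Z$, and needs at least $n-k$ edges of $Z$. Lemma~\ref{transfer} applies to district~2.

\textit{Case (up).} Put $c_2=s$ and attach at $t$ an arm of $\mu M-k$ edges. Attach at $r$ an arm made of one segment of $\sigma M-(n-k)$ edges followed by $p-2$ segments of $\sigma M$ edges. The far ends of these $p-1$ segments are the other centers. A split with $|S|=k$ gives a plan as before.

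Conversely, the district holding the last edge of the arm at $t$ contains this whole arm, and so at most $k$ further edges. Among them is a path from $t$ to its center. All centers other than $s$ lie outside $Z$, at distance more than $k$ from $t$. So this is district~2, and Lemma~\ref{transfer} applies.
\end{proof}

\begin{theo}\label{H2}
If \eqref{R1} fails, then $\theta_{B,C,I,N}$ is NP-hard on planar subcubic graphs.
\end{theo}

\begin{proof}
We first check that one of the two cases below applies. Suppose that $\lambda>1/(2p-1)$ and (lo) fails. Then $\mu<(1-\lambda)/(p-1)<2/(2p-1)\le2/(p+1)$, and (up) holds by \eqref{ineq}. Suppose instead that $\lambda\le1/(2p-1)$. Then $\mu<2/(p+1)$ and $\lambda\le1/(p+1)$, which again gives (up).

\textit{Case 1: (lo) holds and $\lambda>1/(2p-1)$.} Here $\sigma/2<\lambda$. Attach arms of
\[\lambda M-(n-k),\qquad\sigma M/2-k,\qquad\sigma M/2\]
edges at $r$, $s$ and $t$, respectively. Add a path $t=t_1,t_2,\dots,t_{p-1}$. For each $j\ge2$, add an edge $t_jt'_j$ and two arms of $\sigma M/2-1$ edges at $t'_j$. The graph has $M$ edges. Call the $2p-2$ arms other than the one at $r$ \emph{ordinary}.

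Given a split with $|S|=k$, the set $R$ and the arm at $r$ form a district of size $\lambda M$. The set $S$ and the arms at $s$ and $t$ form a district of size $\sigma M$. So do $t_{j-1}t_j$, $t_jt'_j$ and the two arms at $t'_j$, for each $j\ge2$.

Conversely, consider a feasible plan. Each arm has fewer than $\lambda M$ edges. So any district that meets an arm contains its first edge, and each arm lies in a single district. A district without the arm at $r$ needs at least two ordinary arms, because $\sigma M/2+n+2p<\lambda M$. There are $p-1$ such districts, so they hold exactly two ordinary arms each. The one holding the arm at $s$ therefore contains $e_s$ and $e_t$. The district holding the arm at $r$ is confined to this arm and $Z$, so it has at least $n-k$ edges of $Z$. Lemma~\ref{transfer} applies.

\textit{Case 2: (up) holds and $\mu<2/(p+1)$.} Here $\sigma>\mu/2$. Attach arms of $\mu M/2-k$ and $\mu M/2$ edges at $s$ and $t$. Add a path $r=r_1,\dots,r_{p-1}$. Attach an arm of $\sigma M-(n-k)$ edges at $r_1$, and an arm of $\sigma M-1$ edges at each other $r_j$.

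Given a split with $|S|=k$, the set $S$ and the arms at $s$ and $t$ form a district of size $\mu M$. The arm at $r_1$ together with $R$ has size $\sigma M$, as does the arm at $r_j$ together with $r_{j-1}r_j$ for each $j\ge2$.

Conversely, a district that contains the last edges of two arms contains both arms. Any two of the $p+1$ arms, except the pair at $s$ and $t$, together have more than $\mu M$ edges. So in a feasible plan one district contains that pair, and each other district contains the last edge of exactly one arm. The first district contains $e_s$ and $e_t$ and has room for only $k$ edges of $Z$. Lemma~\ref{transfer} applies.
\end{proof}

\begin{theo}\label{H3}
If \eqref{R2} fails, then $\theta_{B,C,I,N,W}$ is strongly NP-hard on planar subcubic graphs.
\end{theo}

\begin{proof}
By Theorem~\ref{H2} we may assume that \eqref{R1} holds, and then $p\ge3$. We treat two cases:
\begin{enumerate}
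\item $\lambda>0$ and $(p-2)\mu+3\lambda>1$;
\item the first case fails, $p$ is even, and $\mu<2/p$.
\end{enumerate}
They are exhaustive. For $p=3$, failure of \eqref{R2} gives the first case. For $p\ge5$ and $\lambda>0$, the first case holds because $(p-2)\mu\ge2(p-2)/(p+1)\ge1$. It also holds for $p=4$, $\lambda>0$ and $\mu\ge1/2$. For odd $p$ and $\lambda=0$, conditions \eqref{R1} and \eqref{R2} coincide. All remaining parameters have $p$ even and $\mu<2/p$.

\textit{Case 1.} Put $\beta=\min\{\mu,(1-2\lambda)/(p-2)\}$ and $\rho=1-\lambda-(p-2)\beta$. Then $\lambda\le\beta\le\mu$ and $\lambda\le\rho<2\lambda\le\mu$, where the last inequality follows from \eqref{R1}. Attach edges $f_r,f_s,f_t$ at $r,s,t$, with weights
\[\lambda M-(n-k),\qquad\rho M/2-k,\qquad\rho M/2 .\]
Continue $f_t$ by a path of $p-2$ edges, each of weight $\beta M$. A split with $|S|=k$ gives the districts $R\cup\{f_r\}$ and $S\cup\{f_s,f_t\}$, and the other edges form one district each.

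Conversely, in a feasible plan two districts avoid that path of $p-2$ edges. Since $\rho M/2+n<\lambda M$, each of them contains either $f_r$, or both $f_s$ and $f_t$. So one contains $f_s$ and $f_t$, and thereby $e_s$ and $e_t$. The other consists of $f_r$ and at least $n-k$ edges of $Z$. No district fits inside $Z$, so Lemma~\ref{transfer} applies.

\textit{Case 2.} Put $\delta=2/p-\mu$, so that $0<\delta\le\mu$. Also $\delta\ge\lambda$: as the first case fails, either $\lambda=0$, or $p=4$ and $2\delta=1-2\mu\ge3\lambda$. Attach edges $f_r,f_s,f_t$ at $r,s,t$, with weights
\[\mu M-(n-k),\qquad\delta M/2-k,\qquad\mu M-\delta M/2 .\]
Continue $f_r$ by one edge of weight $\delta M$. Continue $f_t$ by a path of $p-3$ edges with alternating weights $\delta M,\mu M,\dots,\delta M$. The total weight is $(p/2)(\mu+\delta)M=M$. A split with $|S|=k$ gives a plan as in Case~1.

Conversely, the $p$ new edges other than $f_s$ are bridges that lie on one path of $G$. Any two that are consecutive among them, including $f_r$ and $f_t$, together weigh more than $\mu M$. So each district of a feasible plan contains exactly one of them. The district of $f_s$ must then contain $f_r$ or $f_t$. It cannot contain $f_r$, since $\delta M/2>n$. Hence it contains $f_t$, $e_s$ and $e_t$, and at most $k$ edges of $Z$. Lemma~\ref{transfer} applies.
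\end{proof}

Once compactness is required, the tractable regions disappear. For the next two proofs define shares $\sigma_1,\dots,\sigma_p$ as follows. In case (lo), put $\sigma_1=\lambda$. In case (up), put $\sigma_2=\mu$. All other shares equal $\sigma$. Both constructions have $p$ special vertices $h_1,\dots,h_p$, called \emph{hubs}. If the centers are the hubs, the \emph{excess} of an edge is its distance from its own center minus its distance from the nearest hub.

\begin{theo}\label{H4}
If $(\lambda,\mu)\ne(0,1)$, then $\theta_{B,C,I,N,O}$ is NP-hard on planar graphs.
\end{theo}

\begin{proof}
Form a planar graph $Z'$ from $Z$ by joining $r$ to $s$ with a path $Q$ of $k+1$ edges and attaching an arm of $n+2$ edges at $t$. Put $K=n+k+2$ and $n'=|E(Z')|>K$. We claim that $(Z,k)$ is a yes-instance if and only if
\begin{itemize}
\item[$(*)$] $E(Z')$ has a partition into connected sets $R',S'$, both incident with $s$, such that $|S'|=K$.
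\end{itemize}
From a split with $|S|=k$ we obtain $(*)$ by adding $Q$ to $R$ and the arm to $S$. Conversely, assume $(*)$. Only $K-1$ edges lie outside the arm. So $S'$ meets the arm and contains $e_t$, and $R'$ cannot reach the arm. Thus $S'$ has exactly $k$ edges outside the arm and does not contain all of $Q$. Hence $S=S'\cap E(Z)$ is connected and contains $e_s$. The set $R=E(Z)\setminus S$ is nonempty, and each of its edges is linked to $s$ within $R'$, necessarily through $e_r$. So $(R,S)$ is a split with $|S|\le k$. This proves the claim.

Join $h_2$ to $s$ by an edge, and $h_1$ to $s$ by a path of two edges. For $i\ge3$, join $h_i$ to $h_1$ by a path of three edges. Attach pendant edges at all hubs. For $i\ge2$, let $F_i$ be the set of edges incident with $h_i$. Let $F_1$ contain all other edges outside $Z'$. Each $F_i$ is connected, and $h_i$ is a nearest hub for all of its edges. An edge of $Z'$ has excess $0$ at $h_2$, excess $1$ at $h_1$, and excess $4$ elsewhere. For $i\ge2$, an edge of $F_i$ has excess at least $2$ at every hub other than $h_i$.

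The number $\Delta=\sum_e\min_id(h_i,e)$ does not depend on how many pendant edges there are. Choose a polynomially large $M$ and the numbers of pendant edges so that
\[|F_1|=\sigma_1M-K,\qquad|F_2|=\sigma_2M-(n'-K),\qquad|F_i|=\sigma_iM\quad(i\ge3),\]
and so that every hub has more than $\Delta+K+p$ pendant edges. If $(*)$ holds, the districts $F_1\cup S'$, $F_2\cup R'$, $F_3,\dots,F_p$, centered at the hubs, are feasible and cost $\Delta+K$.

Conversely, take a feasible plan of cost at most $\Delta+K$. If some hub were not a center, all but at most $p$ of its pendant edges would cost at least one, which is too much. So we may assume $c_i=h_i$, and the total excess is at most $K$.

In case (lo), district~1 holds at least $K$ edges outside $F_1$. In case (up), at least $K$ of the $\mu M+K$ edges of $F_2\cup E(Z')$ lie outside district~2. In both cases each such edge has excess at least one, with equality only for edges of $Z'$ in district~1. Therefore district~1 holds exactly $K$ edges of $Z'$, and all other edges have excess zero. The rest of $Z'$ thus lies in district~2. Since $s$ separates $Z'$ from the hubs, contiguity gives $(*)$.
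\end{proof}

\begin{theo}\label{H5}
If $(\lambda,\mu)\ne(0,1)$, then $\theta_{B,I,O,W}$ and $\theta_{B,I,N,O,W}$ are NP-hard on planar graphs. Both are solvable in pseudo-polynomial time on all graphs.
\end{theo}

\begin{proof}
We reduce from \textsc{Subset Sum}~\cite{GJ}, with positive integers $a_1,\dots,a_q$ of sum $A$ and a target $0<K<A$. For each $j$, add a vertex $v_j$, an edge $h_1v_j$ of weight $A+a_j$, an edge $h_2v_j$ of weight $A$, and a pendant \emph{item edge} of weight $a_j$ at $v_j$. For $i\ge3$, join $h_i$ to $h_1$ by a path of two edges of weight $A$. Give every hub $q+p+1$ pendant edges of weight at least $A$. The graph is planar.

Let $F_i$ be the set of edges incident with $h_i$. These sets partition the non-item edges. For a suitable $M$ of polynomial bit length, choose the pendant weights so that
\[b(F_1)=\sigma_1M-K,\qquad b(F_2)=\sigma_2M-(A-K),\qquad b(F_i)=\sigma_iM\quad(i\ge3).\]
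If centers are to be given, let them be the hubs. A subset of sum $K$ yields a feasible plan of cost $qA+K$: allocate $F_i$ to $h_i$, the chosen items to $h_1$, and the other items to $h_2$.

Conversely, take a feasible plan of cost at most $qA+K$. A hub that is not a center would have at least $q+1$ pendant edges of cost at least $A$. So the centers are the hubs, and the total excess is at most $K<A$. Hence each $F_i$ is allocated to $h_i$, and each item to $h_1$ or $h_2$. Item $j$ has excess $a_j$ at $h_1$, so the items at $h_1$ sum to at most $K$. They sum to at least $K$, by the lower bound on district~1 in case (lo) and by the upper bound on district~2 in case (up).

For the algorithm, enumerate the centers if they are free. Then process the edges one by one, recording the least cost for each of the at most $(M+1)^p$ vectors of district weights.
\end{proof}

\section{Reductions between the Variants}\label{sec:red}

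\begin{proof}[Proof of Theorem~\ref{main}]
By~\cite{JEK}, the eight variants with neither $B$ nor $N$ are polynomial, as are $\theta_{B,O}$, $\theta_{B,O,W}$ and $\theta_{B,I,O}$. For fixed $p$, adding $N$ preserves polynomial solvability, because all $|V|^p$ choices of centers can be tried. This gives the 22 unconditional entries P. It also settles $(\lambda,\mu)=(0,1)$, where $B$ is vacuous.

The two conditional entries follow from Theorems~\ref{P1} and~\ref{H2}, and from Theorems~\ref{P2} and~\ref{H3}. As observed in~\cite{JEK}, adding $O$ or $W$ cannot make a variant easier, and these reductions change neither the graph nor $p,\lambda,\mu$. Hence Theorem~\ref{H1} gives the four unconditional entries H$_3$, and Theorem~\ref{H4} gives the two entries H. The two entries H$_{\rm w}$ are Theorem~\ref{H5}.
\end{proof}

The hardness also carries over to node-based districting in which each district must induce a connected subgraph.

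\begin{cor}\label{node}
Fix $p\ge2$ and rationals $0\le\lambda\le1/p\le\mu\le1$ that violate \eqref{R1}. It is NP-hard to decide whether the vertex set $V$ of a planar graph of maximum degree four can be partitioned into $p$ connected sets, each of size between $\lambda|V|$ and $\mu|V|$.
\end{cor}

\begin{proof}
Take the line graphs of the instances in Theorem~\ref{H2}. The line graph of a planar subcubic graph is planar and has maximum degree at most four. Its connected vertex sets are the connected edge sets of the original graph.
\end{proof}

For $\lambda=\mu=1/p$ and without the degree bound, this is the theorem of Wallisch et al.~\cite{WBHK}.

\section{Parameterizing by the Balance Tolerance}\label{sec:tol}

Let $\overline b=M/p$ be the average district weight. An \emph{additive} tolerance $\tau\ge0$ permits weights in $[(1-\tau)\overline b,(1+\tau)\overline b]$. A \emph{multiplicative} tolerance $\tau\in(0,1]$ permits weights in $[\tau\overline b,\overline b/\tau]$.

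\begin{cor}
Fix $p\ge2$ and a rational $\tau$. The variant $\theta_{B,C,I,N}$ is polynomial for additive tolerance $\tau\ge\frac{p-1}{p+1}$ and for multiplicative tolerance $\tau\le\frac p{2p-1}$. For every other $\tau$ it is NP-hard on planar subcubic graphs.
\end{cor}

\begin{proof}
In the additive case, \eqref{R1} reads $\tau\ge\frac{p-1}{2p-1}$ and $\tau\ge\frac{p-1}{p+1}$, and the second condition implies the first. In the multiplicative case it reads $\tau\le\frac p{2p-1}$ and $\tau\le\frac{p+1}{2p}$, and the first condition implies the second.
\end{proof}

For $p=2$ these values are $1/3$ and $2/3$, the existence bounds found in~\cite{JEK}. They are therefore also the exact complexity thresholds. We finally let the number of districts vary.

\begin{theo}\label{unbounded}
Fix rationals $0\le\varphi_l\le1\le\varphi_u$. Let $p$ be part of the input, and set $\Phi_l=\varphi_l\overline b$ and $\Phi_u=\varphi_u\overline b$.
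\begin{itemize}
\item[(a)] $\theta_{B,C,I,N}$ is polynomial if $\varphi_l\le1/2$ and $\varphi_u\ge2$, and NP-hard otherwise.
\item[(b)] $\theta_{B,C,I,N,W}$ is polynomial if $\varphi_l=0$ and $\varphi_u\ge2$, and NP-hard otherwise.
\item[(c)] Every other variant is NP-hard if its requirements include $\{N,O\}$, $\{B,C,I\}$ or $\{B,I,O,W\}$, and polynomial if they do not.
\end{itemize}
\end{theo}

\begin{proof}
The algorithms of Theorem~\ref{P1} and of Case~1 in Theorem~\ref{P2} remain polynomial when $p$ is part of the input. This gives the positive parts of (a) and (b).

For hardness, fix an even $p\ge4$ with $p>\varphi_u$, and put $\lambda=\varphi_l/p$ and $\mu=\varphi_u/p<1$. Condition \eqref{R2} fails unless $\varphi_l=0$ and $\varphi_u\ge2$. If $\varphi_l>1/2$ or $\varphi_u<2$, then \eqref{R1} fails once $p$ is large enough. Theorem~\ref{main} thus gives the negative parts of (a) and (b). It also gives hardness of the other variants that include $\{B,C,I\}$ or $\{B,I,O,W\}$.

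The 13 variants claimed to be polynomial in (c) are polynomial for arbitrary bounds by~\cite{JEK}. The six variants with $N$ and $O$ but without $B$ are NP-hard by~\cite{JEK} and do not involve the bounds. It remains to treat $\theta_{B,N,O}$ and $\theta_{B,I,N,O}$, from which $\theta_{B,N,O,W}$ follows. For these we modify the vertex cover reduction of~\cite{JEK} so that its solutions are perfectly balanced.

Let $H$ have $q$ vertices and $m$ edges, and let $1\le\kappa\le q$ be the desired cover size. By adding copies of $K_4$, each of which raises $\kappa$ by three, we may assume $m>q$. For every edge $g$ of $H$, add a vertex $z_g$ adjacent to all of $V(H)$, and attach $m-(q-\kappa+1)\ge1$ pendant edges to it. Put $p=\kappa+m$.

Suppose that $U$ is a vertex cover of size $\kappa$. Place centers at the vertices of $U$ and at all $z_g$. Allocate each edge $g$ of $H$ to an endpoint $v(g)\in U$. For $v\in U$, allocate $vz_g$ to $v$ unless $v=v(g)$. Allocate all other edges at $z_g$ to $z_g$. Every district then has exactly $m$ edges, and the cost is zero.

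Conversely, in a plan of cost zero, fractional or not, every edge is incident with a center. The pendant edges require at least $m$ centers outside $V(H)$. The at most $\kappa$ centers in $V(H)$ therefore form a vertex cover of $H$.
\end{proof}

\section{Conclusion}\label{sec:con}

We have classified the 32 variants of edge-based districting for every fixed rational tolerance, both for each fixed number of districts and when that number is part of the input. For planners, the results show that few districts, a sparse planar road network and a tolerance of $10\%$ to $20\%$ do not make balanced, contiguous districting tractable in the worst case. Unless $\mathsf P=\mathsf{NP}$, non-vacuous balance and contiguity can be combined in polynomial time only if the centers are free, compactness is dropped, and the bounds lie in region \eqref{R1}, or in region \eqref{R2} when edges are weighted.

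Two questions remain. The reduction for $\theta_{B,C,I,N,O}$ uses hubs of large degree, so inside region \eqref{R1} it does not settle graphs of bounded degree. Moreover, our reductions treat the bounds as hard constraints. They do not exclude efficient algorithms for fixed $p$ that may miss $\Phi_l$ and $\Phi_u$ by $\varepsilon M$.

\end{document}
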